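# The Stability of Newton's Method for the Polar Decomposition—with Gaussian Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** The scaled Newton iteration for the polar decomposition is known to be backward stable if every matrix inverse is computed with a small mixed backward–forward error. The iteration is analysed here without that hypothesis, for real matrices inverted by Gaussian elimination.

In the worst case it is unstable. With partial pivoting there are $4\times4$ matrices whose backward error stays above a positive constant as the unit roundoff $u$ tends to zero. With complete pivoting the backward error can exceed $u$ by a factor exponential in the order $n$.

For most singular vectors it is stable. Let $\ell=n\log_2(1/u)$, and let $A$ have independent Haar distributed singular vector matrices and any singular values with $\kappa_2(A)\le \ell^{-c}/u$. With partial pivoting and Frobenius norm scaling, the backward error after $O(\log\ell)$ steps is at most $\ell^cu$ with probability at least $1-n^{-a}$, where $c$ depends only on $a$. For arbitrary scaling parameters, a preliminary QR factorisation yields an error bound that involves the row-scaled condition number of the triangular factor in place of $\kappa_2(A)$.

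**Key words.** polar decomposition, Newton's method, backward stability, matrix inversion, partial pivoting

**AMS subject classifications.** 65F05, 65F60, 65G50, 60B20

## 1. Introduction.

A nonsingular matrix $A\in\mathbb R^{n\times n}$ has a unique polar decomposition $A=UH$, with $U$ orthogonal and $H$ symmetric positive definite. Higham's Algorithm Polar [10] computes $U$ from the iteration

$$X_0=A,\qquad X_{k+1}=\tfrac12\left(\gamma_kX_k+\gamma_k^{-1}X_k^{-T}\right),\tag{1.1}$$

and takes the symmetric part of $U^TA$ for $H$. The parameters proposed in [10], and the Frobenius norm parameters studied in [7], [14], are respectively

$$\gamma_k=\left(\frac{\|X_k^{-1}\|_1\|X_k^{-1}\|_\infty}{\|X_k\|_1\|X_k\|_\infty}\right)^{1/4},\tag{1.2}$$

$$\gamma_k=\left(\|X_k^{-1}\|_F/\|X_k\|_F\right)^{1/2}.\tag{1.3}$$

The algorithm was stable in every test reported in [10], but no proof of stability was found.

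Conditional proofs have since been given by Kiełbasiński and Ziętak [15], Byers and Xu [2], and Nakatsukasa and Higham [18]. Each assumes that the inversions are *mixed stable*, meaning that the computed inverse is close to the inverse of a nearby matrix. Inversion by way of bidiagonal reduction has this property [2]. Library routines, however, use Gaussian elimination with partial pivoting, for which only a one-sided residual bound is guaranteed [6]. Experiments in [16] show that partial pivoting can spoil the iteration, and complete pivoting is used there as a safeguard. The existing theory therefore does not explain why the iteration, as it is normally implemented, works so reliably on very ill-conditioned matrices.

We prove the following results.

1. The implemented iteration is not backward stable, with either (1.2) or (1.3). Its backward error can be of order $u\kappa_2(A)$ already for $n=4$, and complete pivoting does not give a bound polynomial in $n$ (Theorem 5.2).
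2. Ill-conditioning alone does not cause the failure. For any singular values with $\kappa_2(A)\le\ell^{-c}/u$, and for all but a fraction $n^{-a}$ of the pairs of singular vector matrices, the iteration with partial pivoting and scaling (1.3) has backward error at most $\ell^cu$ (Theorem 4.4). Nothing is assumed about the computed inverses or the growth factors.
3. One QR factorisation whose triangular factor is well conditioned after row scaling removes the need for mixed stability, whatever the parameters $\gamma_k$ (Theorem 6.1).

The second result rests on a fact of independent interest: with random singular vectors, and a similar restriction on the condition number, inversion by partial pivoting is mixed stable with high probability (Theorem 3.5).

In § 2 we derive some perturbation properties of the Newton step, and in § 3 we study inversion. The backward error analysis is in § 4 and the examples of instability are in § 5. Applications are described in § 6.

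## 2. Properties of the Newton step.

### 2.1. Notation.

Matrices are real and of order $n\ge2$ unless stated otherwise. We write $\|\cdot\|$ for the 2-norm, $\kappa=\kappa_2$, and $|X|$ for the matrix of absolute values. The polar factors of $X$ are $U(X)$ and $H(X)$. We put

$$N_\gamma(X)=\tfrac12(\gamma X+\gamma^{-1}X^{-T}),\qquad \kappa_{\rm col}(X)=\min_D\kappa(XD^{-1}),$$

where $D$ ranges over the positive diagonal matrices.

The arithmetic is binary with $t$ digits and rounding to nearest, $u=2^{-t}$, and there is no overflow or underflow. Computed iterates and inverses are written $\hat X_k$ and $\hat Y_k$.

The letter $C$ denotes an absolute constant and $p$ a quantity of the form $n^C$. Both may change at each occurrence. A constant $c$ in the statement of a result is fixed last, large enough for the proof, and is absolute unless we say otherwise.

For orthogonal $W$ let

$$d(X,W)=\min\{\|X-WM\|_F: M\text{ symmetric positive semi-definite}\}.$$

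This is the least change to $X$ that makes $W$ a polar factor. The *backward error* of an approximation $\hat U$ to $U(A)$ is

$$\eta(\hat U)=\min_{W^TW=I}\max\left\{\|\hat U-W\|_F,\ d(A,W)/\|A\|_F\right\}.$$

If $W$ and $M$ attain the minima, then $\hat U^TA$ and its symmetric part are within $2\eta\|A\|_F$ of $M$. A small $\eta$ therefore gives stability of both factors in the sense of [10, § 4]. Since $U(\hat U)$ is a nearest orthogonal matrix to $\hat U$, we also have $\|U(\hat U)-W\|_F\le2\eta$, and so

$$\|U(\hat U)^TA-A^TU(\hat U)\|_F\le6\,\eta(\hat U)\|A\|_F.\tag{2.1}$$

### 2.2. Perturbation bounds.

We use the inequality $\|H(X)-H(X')\|_F\le\sqrt2\|X-X'\|_F$ of Araki and Yamagami [1], which holds for all $X,X'$. Part (ii) below is a form of a result of Li [17].

**LEMMA 2.1.** *Let $X$ be nonsingular.*

(i) *For orthogonal $W$,*
$$d(X,W)\le\|(W-U(X))H(X)\|_F\le(1+\sqrt2)\,d(X,W).$$

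(ii) *If $\|E\|\le\frac12$ and $X'$ is $(I+E)X$ or $X(I+E)$, then $\|U(X')-U(X)\|_F\le3\|E\|_F$.*

*Proof.* (i) For the first inequality take $M=H(X)$. For the second, let $WM=X+F$ with $\|F\|_F=d(X,W)$. Then $M=H(X+F)$ and $(W-U(X))H(X)=W(H(X)-M)+F$.

(ii) By transposition it suffices to treat $X(\theta)=(I+\theta E)X$, $0\le\theta\le1$. Here $\dot X=FX(\theta)$ with $\|F\|_F\le2\|E\|_F$. Write $X(\theta)=KU$ with $K$ positive definite, and $\dot U=\Omega U$ with $\Omega$ skew-symmetric. Then $K\Omega+\Omega K=FK-KF^T$. In an eigenvector basis of $K$,

$$\omega_{ij}=\frac{f_{ij}\sigma_j-\sigma_if_{ji}}{\sigma_i+\sigma_j},$$

so $\|\Omega\|_F\le\sqrt2\|F\|_F$. Integration gives the result. □

**LEMMA 2.2.** *Let $X$ be nonsingular, $\gamma>0$ and $X_+=N_\gamma(X)$.*

(i) *$U(X_+)=U(X)$, and $d(X,W)\le(5/\gamma)\,d(X_+,W)$ for every orthogonal $W$.*

(ii) *For any $E$ and $F$,*
$$\tfrac12\left(\gamma(I+E)X+\gamma^{-1}(I+F)X^{-T}\right)=(I+E')X_+,\qquad\|E'\|\le\|E\|+\|F\|.$$

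(iii) *$\kappa(X_+)\le\kappa(X)$ and $\kappa_{\rm col}(X_+)\le\kappa_{\rm col}(X)$.*

*Proof.* The step preserves the singular vectors and maps each singular value $\sigma$ to $\frac12(\gamma\sigma+1/(\gamma\sigma))$. Hence $\|H(X_+)^{-1}H(X)\|\le2/\gamma$, and (i) follows from Lemma 2.1(i).

The matrix $G=\frac12\gamma XX_+^{-1}$ is symmetric with eigenvalues in $(0,1)$. Part (ii) holds with $E'=EG+F(I-G)$.

For (iii), let $b=\kappa(XD^{-1})$. Multiplying $D$ by a scalar, we may suppose that $b^{-1}D^2\preceq X^TX\preceq bD^2$ in the positive semi-definite ordering. Then also $b^{-1}D^{-2}\preceq(X^TX)^{-1}\preceq bD^{-2}$. Since

$$4X_+^TX_+=\gamma^2X^TX+2I+\gamma^{-2}(X^TX)^{-1},$$

it follows that $b^{-1}D_+^2\preceq X_+^TX_+\preceq bD_+^2$, where $D_+=N_\gamma(D)$. Take $D$ to be a multiple of $I$ for the first assertion, and optimal for the second. □

### 2.3. A rounded step.

Given an approximate inverse $Y$ of $X$, the computed step is

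$$\hat X_+=\tfrac12\left(\gamma(X+F_1)+\gamma^{-1}(Y+F_2)^T\right),\qquad|F_1|\le4u|X|,\quad|F_2|\le4u|Y|.\tag{2.2}$$

**LEMMA 2.3.** *If $r=\|XY-I\|\le1$, then*

$$\hat X_+=(I+E)N_\gamma(X),\qquad\|E\|\le r+12\sqrt n\,u\,\kappa_{\rm col}(X).$$

*If instead $r=\|YX-I\|\le1$, then $\hat X_+=N_\gamma(X)(I+E)$ with $\|E\|\le r+12\sqrt n\,u\,\kappa(X)$.*

*Proof.* Let $X=BD$ with $\kappa(B)=\kappa_{\rm col}(X)$. Then

$$\|F_1X^{-1}\|\le4\sqrt n\,u\kappa(B),\qquad\|XF_2\|\le4\sqrt n\,u\|B\|\,\|DY\|\le8\sqrt n\,u\kappa(B).$$

Apply Lemma 2.2(ii) with $E=F_1X^{-1}$ and $F=(X(Y+F_2)-I)^T$. The second assertion follows by transposition. □

## 3. Computing the inverse.

### 3.1. The standard methods.

Gaussian elimination with partial pivoting computes a permutation $\Pi$, a unit lower triangular $L$ and an upper triangular $S$ such that [11, Chapter 9]

$$\Pi(X+\Delta)=LS,\qquad|\Pi\Delta|\le g|L||S|,\qquad|l_{ij}|\le1,\tag{3.1}$$

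where $g=Cnu$. The same relations hold for the partial factorisation obtained after any number of elimination steps. Row permutations affect none of our bounds, so we usually take $\Pi=I$. We write $\lambda=\|L^{-1}\|$, so that $1\le\lambda\le2^n$, and let $\rho\ge1$ be a bound for the growth factor $\max|s_{ij}|/\max|x_{ij}|$.

We treat Methods A and B of Du Croz and Higham [6]. The second is used by LINPACK and LAPACK.

*Method A* solves $LZ=I$ and then $SY=Z$ by substitution. The computed matrices satisfy

$$LZ=I+E_1,\quad SY=Z+E_2,\qquad|E_1|\le g|L||Z|,\quad|E_2|\le g|S||Y|.\tag{3.2}$$

*Method B* solves $ZS=I$ and then $YL=Z$, giving

$$ZS=I+E_1,\quad YL=Z+E_2,\qquad|E_1|\le g|Z||S|,\quad|E_2|\le g|Y||L|.\tag{3.3}$$

For Method A we have $XY-I=E_1+LE_2-\Delta Y$, which is bounded entrywise by $4g|L||S||Y|$. For Method B, likewise, $|YX-I|\le4g|Y||L||S|$. Thus

$$\min\{\|XY-I\|,\|YX-I\|\}\le p\rho u\,\kappa(X)\tag{3.4}$$

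whenever the right-hand side is at most $1$. This also holds for complete and rook pivoting.

We call $Y$ a *$\mu$-inverse* of $X$ if

$$Y=(X+\Delta X)^{-1}+\Delta Y,\qquad\|\Delta X\|_F\le\mu\|X\|_F,\quad\|\Delta Y\|_F\le\mu\|Y\|_F.$$

This is the mixed stability assumed in [2], [15], [18]. From $XY-I=X\Delta Y-\Delta X(X+\Delta X)^{-1}$ we obtain

$$\|XY-I\|\le6\sqrt n\,\mu\kappa(X)\qquad\text{if }\sqrt n\,\mu\kappa(X)\le\tfrac12.\tag{3.5}$$

### 3.2. A condition for mixed stability.

The accuracy of substitution is well known to be insensitive to row scaling. We need the following version of this fact.

**LEMMA 3.1.** *Let $S=DT$ with $D$ positive diagonal, and suppose that $\zeta=n^cu(\lambda+\kappa(T))\le1$. Then, for either method, $\|Y-(LS)^{-1}\|_F\le\zeta\|Y\|_F$.*

*Proof.* Put $Y_0=(LS)^{-1}$. For Method A, $Y-Y_0=Y_0E_1+S^{-1}E_2$. From $Z=L^{-1}(I+E_1)$ and (3.2) we get $\|E_1\|\le pu\lambda$. Also $|S^{-1}E_2|\le g|T^{-1}||T||Y|$.

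For Method B, $Y-Y_0=E_1Y_0+E_2L^{-1}$. Since $ZD=(I+E_1)T^{-1}$ and $|Z||S|=|ZD||T|$, we get $\|E_1\|\le pu\kappa(T)$. Also $\|E_2L^{-1}\|\le pu\lambda\|Y\|$.

In both cases $\|Y-Y_0\|\le pu(\lambda+\kappa(T))(\|Y\|+\|Y_0\|)$, and the result follows. □

To bound $\kappa(T)$ without knowing the pivot sequence, let $X=QR$ be a QR factorisation and define

$$\chi(X)=\min\{\kappa(D^{-1}R):D=\operatorname{diag}(d_i),\ d_1\ge\dots\ge d_n>0\}.$$

Recall that if a matrix $M$, with leading principal submatrices $M_j$, has an LU factorisation with unit lower triangular factor $L$, then

$$Le_j=M(:,1{:}j)M_j^{-1}e_j,\qquad e_j^TL^{-1}=\left(-M(j,1{:}j-1)M_{j-1}^{-1},\,1,\,0,\dots,0\right).\tag{3.6}$$

**LEMMA 3.2.** (i) *$\chi(MX)\le n\kappa(M)\chi(X)$ for nonsingular $M$ and $X$.*

(ii) *Let $X=P\Sigma V^T$ be a singular value decomposition with $\sigma_1\ge\dots\ge\sigma_n>0$. If every leading principal submatrix of $V$ has smallest singular value at least $\delta$, then $\chi(X)\le2n^4\delta^{-4}$.*

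*Proof.* (i) The triangular QR factor of $MX$ is $WR$, where $W$ is upper triangular and $\kappa(W)=\kappa(M)$. As the $d_i$ decrease, $|D^{-1}W^{\pm1}D|\le|W^{\pm1}|$. Hence $\kappa(D^{-1}WD)\le n\kappa(M)$. Now use $D^{-1}WR=(D^{-1}WD)(D^{-1}R)$.

(ii) Let $V^T=L_VS_V$ be the LU factorisation without pivoting. By (3.6), $\kappa(S_V)=\kappa(L_V)\le\sqrt2\,n\delta^{-2}$. We have

$$X=P(\Sigma L_V\Sigma^{-1})(\Sigma S_V),\qquad|\Sigma L_V^{\pm1}\Sigma^{-1}|\le|L_V^{\pm1}|.$$

Part (i) gives $\chi(X)\le n^2\kappa(L_V)\kappa(S_V)$. □

The bound in (ii) does not involve the singular values. The same submatrices of $V$ govern the randomised rank-revealing factorisation of Demmel, Dumitriu and Holtz [3].

**THEOREM 3.3.** *If $\mu=n^c\lambda\chi(X)u$ satisfies $\mu\kappa(X)\le1$, then either method computes a $\mu$-inverse of $X$.*

*Proof.* By (3.1), $\|\Delta\|\le pu\|S\|\le pu\lambda\|X+\Delta\|$. Hence $\|\Delta\|\le pu\lambda\|X\|$ and $\|\Delta X^{-1}\|\le\frac12$. Since $S=L^{-1}(I+\Delta X^{-1})X$, Lemma 3.2(i) shows that $S=DT$ with $\kappa(T)\le3n^2\lambda\chi(X)$. Take $\Delta X=\Delta$ and apply Lemma 3.1. □

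### 3.3. Random singular vectors.

Theorem 3.3 involves the computed factor $L$, whose distribution is unknown. We replace it by a property of exact elimination that survives perturbation.

For $\Lambda\ge2$, call a nonsingular matrix $X$ *$\Lambda$-regular* if

- $\chi(X)\le\Lambda$, and
- whenever $\|E\|\le1/\Lambda$, exact partial pivoting on $(I+E)X$ gives $\|L^{-1}\|\le\Lambda$, however ties are resolved.

**LEMMA 3.4.** *Let $X$ be $\Lambda$-regular, and let $\hat X=(I+E)X$ be a floating point matrix with $\|E\|\le1/(2\Lambda)$. If $\mu=n^c\Lambda^2u$ satisfies $\mu\kappa(X)\le1$, then either method computes a $\mu$-inverse of $\hat X$.*

*Proof.* Let $L^{(j)}$ be the computed lower triangular factor after $j$ elimination steps, completed by columns of the identity. We show by induction that $\|(L^{(j)})^{-1}\|\le n\Lambda$. This is clear for $j=0$.

If it holds for $j$, then $\|(L^{(j+1)})^{-1}\|\le(1+\sqrt n)n\Lambda$, because the new multipliers have modulus at most $1$. As in Theorem 3.3, the backward error of the first $j+1$ steps then satisfies

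$$\|\Delta X^{-1}\|\le p\Lambda u\kappa(X)\le1/(2\Lambda).$$

These steps are therefore steps of exact partial pivoting on a matrix $(I+E')X$ with $\|E'\|\le1/\Lambda$. Complete that elimination exactly. Up to a permutation of the last $n-j-1$ indices, the resulting factor is $L=L^{(j+1)}\operatorname{diag}(I,L')$, with $\|L^{-1}\|\le\Lambda$ and $\|L'\|\le n$. Thus $\|(L^{(j+1)})^{-1}\|\le n\Lambda$.

We conclude that $\lambda\le n\Lambda$. Lemma 3.2(i) gives $\chi(\hat X)\le2n\Lambda$, and Theorem 3.3 applies. □

We need one substantial result from the literature. Call a matrix *Gaussian* if its entries are independent standard normal variables. Huang and Tikhomirov [13] prove the following statement.

> For every $a>0$ there is $b$ such that the growth factor of exact partial pivoting on a Gaussian matrix of order $n$ is at most $n^b$, with probability at least $1-n^{-a}$.

Their result is for large $n$; the bound $2^{n-1}$ covers the remaining $n\ge2$. They also compare the exact and computed pivot sequences for a Gaussian matrix. Lower bounds for growth with prescribed singular values are discussed in [9].

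**THEOREM 3.5.** *Let $X=P\Sigma V^T$, where $\Sigma$ is any fixed positive diagonal matrix and $P,V$ are independent Haar distributed orthogonal matrices.*

(i) *For $0<\varepsilon<1$, $\chi(X)\le(n/\varepsilon)^C$ with probability at least $1-\varepsilon$. This also holds for fixed $P$.*

(ii) *For every $a>0$ there is $c=c(a)$ such that, with probability at least $1-n^{-a}$, the matrix $X$ is $n^c$-regular and, if $n^cu\kappa(X)\le1$, either method computes an $n^cu$-inverse of the rounded matrix $\mathrm{fl}(X)$.*

*Proof.* A Gaussian matrix $G$ of order at most $n$ satisfies

$$\Pr\{\|G\|>n/\varepsilon\}\le\varepsilon,\qquad\Pr\{\|G^{-1}\|>n^{3/2}/\varepsilon\}\le\varepsilon.\tag{3.7}$$

The first bound is Markov's inequality. The second holds because the reciprocal of the length of each row of $G^{-1}$ is distributed as the modulus of a standard normal variable. In QR factorisations we take $R$ with positive diagonal, so that the orthogonal factor of $G$ is Haar distributed.

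(i) By invariance we may suppose that $\Sigma$ is ordered, and realise $V$ through $G=VR$. The leading submatrices satisfy $G_j=V_jR_j$, so $\|V_j^{-1}\|\le\|G\|\,\|G_j^{-1}\|$. Use (3.7), a union bound over $j$, and Lemma 3.2(ii).

(ii) Multiplication on the right by a nonsingular upper triangular matrix changes neither the pivot sequence nor the multipliers of exact partial pivoting. The orthogonal QR factor of $X$ is Haar distributed, because $P$ is. Hence the pair $(\Pi,L)$ has the same distribution for $X$ as for a Gaussian matrix $G$.

Let $\Pi G=LS$. By the theorem of Huang and Tikhomirov, (3.7) and $L^{-1}=SG^{-1}\Pi^T$, there is $b=b(a)$ such that $\|S\|\le n^b$ and $\|L^{-1}\|\le n^b$ outside an event of probability $n^{-a}/3$.

Next we bound the multipliers away from $1$. At step $j$, condition on the first $j-1$ columns of $G$ and on the entries of column $j$ in the pivot rows already chosen. The pivot candidates are then independent normal variables of variance $1$. The moduli of two given candidates differ by less than $\theta$ with probability at most $2\theta$. There are at most $n^3/2$ pairs in the whole elimination. With $\theta=n^{-a-3}/3$, we exclude a further event of probability $n^{-a}/3$ and obtain

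$$\|L^{-1}\|\le n^b,\qquad|l_{ij}|\le1-\theta n^{-b}\quad(i>j).\tag{3.8}$$

Now let $\Pi X=LS$, with $L$ satisfying (3.8). For any $E$,

$$\Pi(I+E)X=L(I+F)S,\qquad\|F\|\le n^{b+1}\|E\|.$$

If $\|F\|\le\frac12$, then by (3.6) the unit lower triangular factor $L_F$ of $I+F$ satisfies $\|L_F-I\|\le2\sqrt n\|F\|$. So for $\|E\|\le n^{-c}$ the matrix $LL_F$ has inverse of norm at most $2n^b$, and its subdiagonal entries have modulus strictly less than $1$. Every pivot in this factorisation is strictly the largest candidate, so $LL_F$ is the factor that partial pivoting produces.

Together with (i) for $\varepsilon=n^{-a}/3$, this proves regularity. Finally, $\mathrm{fl}(X)=(I+E)X$ with $\|E\|\le\sqrt n\,u\kappa(X)$. The last assertion follows from Lemma 3.4 after enlarging $c$. □

## 4. Backward error analysis.

### 4.1. The worst case.

The residual bound (3.4) alone gives the following estimate.

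**THEOREM 4.1.** *Perform $s$ steps of (1.1) with any positive parameters, and with growth factors at most $\rho$. If $\varepsilon=n^cs\rho u\,\kappa(\hat X_0)\le1$, then $\|U(\hat X_s)-U(\hat X_0)\|_F\le\varepsilon$.*

*Proof.* Suppose that $\kappa(\hat X_k)\le2\kappa(\hat X_0)$. By (3.4) and Lemma 2.3, $\hat X_{k+1}$ differs from $N_{\gamma_k}(\hat X_k)$ by a left or right factor $I+E$ with $\|E\|_F\le\varepsilon/(10s)$. By Lemma 2.2(iii) the condition number grows by at most $(1+\|E\|)/(1-\|E\|)$. A product of $s$ such factors is less than $2$, so the supposition holds throughout. Add the bounds of Lemma 2.1(ii). □

We shall see in § 5 that the factor $\kappa(\hat X_0)$ cannot be removed.

### 4.2. Mixed stable inverses.

The next lemma is a version of the conditional results of [2], [15], [18]. We include a proof because we need a bound with no neglected terms and with explicit dependence on the number of steps.

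**LEMMA 4.2.** *Let $4u\le\mu\le1$ and $\omega\ge1$. Suppose that, for $k<s$, $\hat Y_k$ is a $\mu$-inverse of $\hat X_k$ and the parameter used satisfies*

$$\|\hat Y_k\|_F\le\omega\gamma_k^2\|\hat X_k\|_F.\tag{4.1}$$

*Then $d(\hat X_0,U(\hat X_s))\le2(10\omega)^s\mu\|\hat X_0\|_F$.*

*Proof.* Let $W=U(\hat X_s)$ and $b_k=d(\hat X_k,W)/\|\hat X_k\|_F$, so that $b_s=0$. By (2.2) and (4.1),

$$\hat X_{k+1}=N_{\gamma_k}(\hat X_k+\Delta X)+F,$$

where

$$\|F\|_F\le2\mu\omega\gamma_k\|\hat X_k\|_F,\qquad\|\hat X_{k+1}\|_F\le2\omega\gamma_k\|\hat X_k\|_F.$$

The function $d(\cdot,W)$ has Lipschitz constant $1$. Lemma 2.2(i) therefore gives $b_k\le\mu+10\omega(b_{k+1}+\mu)$. Hence $b_k+2\mu\le10\omega(b_{k+1}+2\mu)$. □

Allowing for rounding errors in the parameter, (4.1) holds with $\omega=2n$ for (1.2) and with $\omega=2$ for (1.3).

### 4.3. Stability for most singular vectors.

The computed iterates do not have Haar distributed singular vectors. They do, however, stay close to the exact iterates in the multiplicative sense required by Lemma 3.4.

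**LEMMA 4.3.** *Let $X_k$ be the exact iterates starting from $A$. Suppose that the exact and computed iterations either use the same parameters or both use rule (1.3). Let $X_0,\dots,X_{s-1}$ be $\Lambda$-regular, let $\mu=n^c\Lambda^2u$, and let $\|\hat X_0-A\|\le\mu\|A\|$. There is an absolute constant $C_0$ such that, if*

$$\varepsilon:=C_0^s\,n\mu\kappa(A)\le1/(C_0\Lambda),$$

*then $\hat Y_k$ is a $\mu$-inverse of $\hat X_k$ for $k<s$, and $\hat X_k=(I+E_k)X_k$ with $\|E_k\|\le\varepsilon$ for $k\le s$.*

*Proof.* We prove that $\|E_k\|\le C_0^kn\mu\kappa(A)$, which is true for $k=0$. Suppose it is true for some $k<s$. Since $\kappa(X_k)\le\kappa(A)$, Lemma 3.4 shows that $\hat Y_k$ is a $\mu$-inverse.

Put $\xi=\|E_k\|+n\mu\kappa(X_k)$. By (3.5), with $F_1,F_2$ as in (2.2),

$$\hat X_k+F_1=(I+O(\xi))X_k,\qquad(\hat Y_k+F_2)^T=(I+O(\xi))X_k^{-T},$$

with absolute implied constants. The same holds without $F_1$ and $F_2$. In particular, the Frobenius norms of $\hat X_k$ and $\hat Y_k$ agree with those of $X_k$ and $X_k^{-1}$ to relative error $O(\xi)$. Under either hypothesis, then, the computed parameter is $\gamma_k(1+O(\xi))$. Lemma 2.2(ii) gives

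$$\|E_{k+1}\|\le C\left(\|E_k\|+n\mu\kappa(X_k)\right).\tag{4.2}$$

This completes the induction if $C_0$ is large enough. □

We can now prove the main result.

**THEOREM 4.4.** *For every $a>0$ there is $c=c(a)$ with the following property. Let $\ell=n\log_2(1/u)$. Let $A=P\Sigma V^T$, where $P,V$ are independent Haar distributed orthogonal matrices and $\Sigma$ is any fixed positive diagonal matrix with*

$$\kappa(\Sigma)\le\ell^{-c}/u.$$

*Start from any floating point matrix $\hat X_0$ with $\|\hat X_0-A\|\le n^au\|A\|$. Perform $s=\lceil2\log_2\ell\rceil+8$ steps of (1.1), with scaling (1.3) and inversion by Method A or B with partial pivoting. Then, with probability at least $1-n^{-a}$, no inversion breaks down and*

$$\eta(\hat X_s)\le\ell^cu.$$

*Proof.* Rule (1.3) depends only on singular values. The exact iterates are therefore $X_k=P\Sigma_kV^T$ with nonrandom positive diagonal $\Sigma_k$, and Theorem 3.5 applies to each of them.

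If $s\le n$, use Theorem 3.5(ii) with exponent $a+1$. If $s>n$, use Theorem 3.5(i) with $\varepsilon=n^{-a}/s$, together with the universal bound $\|L^{-1}\|\le2^n\le2^s\le512\ell^2$. In either case there is $\Lambda=\ell^{c_1}\ge n^a$, with $c_1=c_1(a)$, such that $X_0,\dots,X_{s-1}$ are all $\Lambda$-regular with probability at least $1-n^{-a}$. The rest of the argument is deterministic.

Since $C_0^s\le\ell^C$, the hypothesis on $\kappa(\Sigma)$ allows us to apply Lemma 4.3 with $\varepsilon\le1/20$. All the computed inverses are thus $\mu$-inverses, where $\mu\le\ell^{c_2}u$ and $c_2=c_2(a)$. Lemma 4.2, with $\omega=2$, yields

$$d(A,U(\hat X_s))\le\ell^C\mu\|A\|_F.\tag{4.3}$$

It remains to show that $\hat X_s$ is nearly orthogonal. For the exact iterates let $z_k=\|X_k\|_F\|X_k^{-1}\|_F/n\ge1$. Rule (1.3) gives $\|X_{k+1}\|_F^2=n(z_k+1)/2$. Also $\|X_{k+1}^{-1}\|_F^2\le n$, because the singular values of $X_{k+1}$ are at least $1$. Hence $z_{k+1}^2\le z_k$, and $\ln z_k\le2^{-k}t$. In terms of the singular values of $X_k$,

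$$n^2(z_k^2-1)=\sum_{i<j}\left(\frac{\sigma_i}{\sigma_j}-\frac{\sigma_j}{\sigma_i}\right)^2\ge\left(\kappa(X_k)-\kappa(X_k)^{-1}\right)^2.$$

At $k_1=\lceil\log_2(16n^2t)\rceil$ the left-hand side is at most $\frac14$. Thus $\kappa(X_{k_1})\le1.3$ and $\kappa(\hat X_{k_1})\le1.5$.

Put $f_k=\kappa(\hat X_k)-1$ and suppose that $f_k\le1$. Let $\gamma$ be the exact value of (1.3) for $\hat X_k$. Since $1/\gamma$ lies between the extreme singular values of $\hat X_k$, the singular values of $N_\gamma(\hat X_k)$ lie in $[1,1+f_k^2/2]$. The derivation of (4.2), with $\hat X_k$ in place of $X_k$, shows that

$$\hat X_{k+1}=(I+E)N_\gamma(\hat X_k),\qquad\|E\|\le Cn\mu.$$

Therefore both $f_{k+1}$ and $\|\hat X_{k+1}-U(\hat X_{k+1})\|$ are at most $f_k^2/2+\nu$, where $\nu=Cn\mu\le\frac18$.

By induction, $f_{k_1+j}\le2^{-2^j}+2\nu$. As $s\ge k_1+\lceil\log_2t\rceil+1$, it follows that $\|\hat X_s-U(\hat X_s)\|\le Cn\mu$. Combining this with (4.3) proves the theorem. □

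The rounding errors are not assumed to be random in Theorem 4.4. The exceptional event is a set of pairs $(P,V)$ defined through the exact iterates.

### 4.4. Other parameters.

The parameters (1.2) depend on the singular vectors, so the first step of the preceding proof does not apply to them. We can still prove a bound in which $\kappa(A)$ does not appear, although it is not polynomial in $n$.

**THEOREM 4.5.** *Let $\hat X_0=A=P\Sigma V^T$, and suppose that every square submatrix of $V$ has smallest singular value at least $\delta>0$. Put $\Lambda=\max\{2^n,2n^4\delta^{-4}\}$. Perform $s$ steps with partial pivoting and any parameters satisfying (4.1). If $C_0^sn^c\Lambda^3u\kappa(A)\le1$, then*

$$d(A,U(\hat X_s))\le(10\omega)^sn^c\Lambda^2u\|A\|_F.$$

*Proof.* Define the exact iterates using the parameters of the computed iteration. Their right singular vector matrices are column permutations of $V$, so they are $\Lambda$-regular by Lemma 3.2(ii). Apply Lemmas 4.3 and 4.2. □

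Almost every $V$ satisfies the hypothesis for some $\delta>0$, and $P$ is unrestricted.

## 5. Examples of instability.

The standard inversion methods make one of the residuals $AY-I$ and $YA-I$ small. The next lemma shows that a disparity between the two passes directly into the polar factor.

**LEMMA 5.1.** *Let $W$ be an orthogonal polar factor of $\gamma A+\gamma^{-1}Y^T$, and let $G=W^TA-A^TW$. Then*

$$\|G\|\ge\frac{\big|\,\|YA-I\|-\|AY-I\|\,\big|}{\|Y\|+\gamma^2\|A\|}.$$

*Proof.* The matrix $W^T(\gamma A+\gamma^{-1}Y^T)$ is symmetric, so $YW=W^TY^T+\gamma^2G$. Multiplying on the right by $W^TA=A^TW+G$ gives

$$(YA-I)-W^T(AY-I)^TW=W^TY^TG+\gamma^2GW^TA.$$

Take norms. □

In the following theorem the first parameter is required to satisfy

$$n^{-1}\le\gamma_0^2\|A\|/\|\hat Y_0\|\le n,\tag{5.1}$$

as it does for (1.2) and (1.3). The later parameters may be any positive numbers.

**THEOREM 5.2.** *Let the inverses be computed by Method A or Method B, with ties in pivoting resolved in favour of the diagonal, and assume (5.1).*

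(i) *For every power of two $y$ with $c\le y\le1/(cu)$ there is a $4\times4$ floating point matrix $A$, with $y\le\kappa(A)\le cy$, for which partial pivoting gives*
$$\eta(\hat X_s)\ge uy/c\qquad(1\le s\le y/c).$$

(ii) *For every even $n\ge c$ with $n^c2^{n/2}u\le1$ there is a floating point matrix of order $n$ for which complete pivoting and rook pivoting give*
$$\eta(\hat X_s)\ge n^{-c}2^{n/2}u\qquad(1\le s\le2^{n/4}).$$

*Proof.* We first treat Method A. Let $n=2m+2$, and define a matrix $K$ of order $m$ as follows.

- For (i), take $m=1$ and $K=(1/y)$.
- For (ii), take $K$ unit upper triangular with all entries above the diagonal equal to $-1$, and put $y=2^{m-2}$.

In both cases $y=(K^{-1})_{1m}$ is the largest entry of $K^{-1}$. With block sizes $m,1,m,1$, let

$$T(\tau)=\begin{pmatrix}K&e_m&e_me_1^T&0\\0&1&e_1^T&\tau\\0&0&K&e_m\\0&0&0&1\end{pmatrix},\qquad Y=T(0)^{-1}=\begin{pmatrix}K^{-1}&-K^{-1}e_m&0&0\\0&1&-e_1^TK^{-1}&y\\0&0&K^{-1}&-K^{-1}e_m\\0&0&0&1\end{pmatrix}.$$

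Take $A=T(\tau)$ with $\tau=uy/4$.

*The first inverse.* The pivoting makes no interchanges, so $L=I$ and $S=A$. In the back substitution, $\tau$ affects only the sum that defines entry $(m+1,n)$. That sum is $y-\tau=y(1-u/4)$, which rounds to $y$. All other operations are exact. In case (i) their results are $0$, $\pm1$ or $\pm y$, and in case (ii) they are integers of modulus at most $2^m$. Hence $\hat Y_0=Y$.

The residuals are

$$AY-I=\tau e_{m+1}e_n^T,\qquad YA-I=\tau Ye_{m+1}e_n^T.$$

Their norms are $\tau$ and at least $\tau y$. Put $Z=\frac12(\gamma_0A+\gamma_0^{-1}Y^T)$ and $W=U(Z)$. Since $\|Y\|\le ny$, Lemma 5.1 and (5.1) give

$$\|W^TA-A^TW\|\ge\frac{\tau(y-1)}{n(n+1)y}\ge\frac{uy}{16n^2}.\tag{5.2}$$

Also $A^{-1}=Y-\tau Ye_{m+1}e_n^T$ and $1\le\|A\|\le n$, so $y\le\kappa(A)\le2n^2y$.

*The first iterate is well conditioned.* Let $e$ be the vector of ones. The symmetric part of $K+\frac12ee^T$ is at least $\frac12I$. Replacing both copies of $K$ by this matrix is a rank two change to $T(0)$, and the resulting block triangular matrix has inverse of norm at most $C$. Thus the $n-2$ largest singular values of $T(0)$ lie in $[1/C,n]$. Since $Y$ has the submatrix $\operatorname{diag}(K^{-1},K^{-1})$, the other two lie in $[1/(ny),1/y]$.

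By (5.1), $y/p\le\gamma_0^2\le py$. Hence all the singular values of $N_{\gamma_0}(T(0))$ lie in $[\sqrt y/p,\,p\sqrt y]$. The matrix $Z$ differs from $N_{\gamma_0}(T(0))$ by $\gamma_0\tau/2$ in norm, and the hypotheses make $\tau$ smaller than any prescribed $1/p$. So the singular values of $Z$ lie in an interval of the same form. By (2.2),

$$\hat X_1=(I+E)Z,\qquad\|E\|\le pu,\qquad\kappa(\hat X_1)\le p.$$

*The later steps.* In case (i) the growth factors satisfy $\rho\le C$. In case (ii) the computed factors of any iterate $X$ satisfy $|l_{ij}|\le1$ and $|s_{ij}|\le|s_{ii}|$. They are therefore exact rook pivoting factors of $X+\Delta$. Foster [8] bounds the growth factor of rook pivoting by $n^{C\log n}$. With (3.1) this gives

$$\max|s_{ij}|\le n^{C\log n}\left(\max|x_{ij}|+gn\max|s_{ij}|\right),$$

and so $\rho\le2n^{C\log n}$, since $u\le2^{-n/2}$ and $n$ is large.

Theorem 4.1, applied from $\hat X_1$, and Lemma 2.1(ii) now give $\|U(\hat X_s)-W\|\le ps\rho u$. In the stated ranges of $s$, replacing $W$ by $U(\hat X_s)$ therefore loses at most half of the lower bound (5.2). The conclusions follow from (2.1).

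For Method B take $A=JT(\tau)^TJ$, where $J$ reverses the order of the coordinates. Substitution in $ZS=I$ then performs the operations described above and returns $JY^TJ$. The two residuals exchange roles, and the rest of the proof is unchanged. □

For Method A the matrix in (i) is

$$A=\begin{pmatrix}1/y&1&1&0\\0&1&1&uy/4\\0&0&1/y&1\\0&0&0&1\end{pmatrix}.$$

Its LU factorisation is exact and has growth factor $1$, and a single rounding error does the damage. For $u=2^{-53}$ and $y=2^{40}$, the middle expression in (5.2) exceeds $10^{-6}$. When $y$ is a small fixed multiple of $1/u$, the backward error is bounded below independently of the precision.

## 6. Applications.

### 6.1. A given matrix.

Theorem 4.4 provides a randomised algorithm for every $A$ with $\kappa(A)\le\ell^{-c}/u$. Draw independent Haar matrices $P$ and $V$, apply the iteration with scaling (1.3) to the computed product $PAV^T$, and return $P^T\hat X_sV$.

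The matrix $PAV^T$ has the distribution required by the theorem. The errors in rounding $P$ and $V$ and in forming the product are covered by the allowance for $\hat X_0-A$, once $a$ exceeds an absolute constant. The final multiplications add at most $pu$ to the backward error. Apart from generating $P$ and $V$, the extra cost is four matrix products, and the inversion routine is unchanged.

### 6.2. A preliminary QR factorisation.

An initial orthogonal reduction is used in [10] and [12] to handle rectangular and rank-deficient matrices. It can also stabilise the iteration. The underlying idea is to work with the transposed triangular factor and follow its scaled condition number. This comes from the theory of Jacobi's method [4], [5].

**ALGORITHM QR-POLAR.**

(1) Compute a Householder factorisation $AV=QR$, where $V$ is the permutation given by column pivoting, or a Haar matrix.

(2) Perform $s$ steps of (1.1) from $X_0=R^T$.

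(3) Set $\hat U=QX_s^TV^T$.

The computed triangular factor satisfies $(A+\Delta A)V=Q\hat R$, with $Q$ orthogonal and $\|\Delta A\|\le pu\|A\|$ [11, Chapter 19]. Of the inversions we ask only that, for some $\varepsilon\ge u$,

$$\|XY-I\|\le\varepsilon\,\kappa_{\rm col}(X)^2\quad\text{whenever the right-hand side is at most }1.\tag{6.1}$$

Methods A and B satisfy (6.1) with $\varepsilon=p\lambda u$. To see this, note that (3.1)–(3.3) retain their form when the columns of $X$ and the rows of $Y$ are scaled reciprocally, and that $XY$ is unchanged. We may therefore suppose that $\kappa(X)=\kappa_{\rm col}(X)$. Then $\|\Delta\|\le p\lambda u\|X\|$ and $\kappa(S)\le p\lambda\kappa(X)$. By Lemma 3.1 with $T=S$, the matrix $Y$ is a $p\lambda u\kappa(X)$-inverse, and (3.5) gives (6.1).

Solving $XY=I$ by Householder QR factorisation without pivoting satisfies (6.1) with $\varepsilon=pu$. This follows from the columnwise backward error bound for such solves [11, Theorem 19.5].

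**THEOREM 6.1.** *In Algorithm QR-Polar let $\hat R$ be nonsingular, let $\kappa_0=\kappa_{\rm col}(\hat R^T)$, and let every inversion satisfy (6.1). Let the parameters $\gamma_k$ be any positive numbers. If $\theta=n^cs\varepsilon\kappa_0^2\le1$, then $\kappa_{\rm col}(\hat X_k)\le2\kappa_0$ for all $k\le s$, and*

$$\eta(\hat U)\le\theta+2\|\hat X_s-U(\hat X_s)\|_F.$$

*Proof.* While $\kappa_{\rm col}(\hat X_k)\le2\kappa_0$, Lemma 2.3 gives $\hat X_{k+1}=(I+E)N_{\gamma_k}(\hat X_k)$ with $\|E\|_F\le\theta/(10s)$. By Lemma 2.2(iii), $\kappa_{\rm col}$ grows by at most $(1+\|E\|)/(1-\|E\|)$ in this step. It therefore stays below $2\kappa_0$.

Lemma 2.1(ii) now gives $\|U(\hat X_s)^T-U(\hat R)\|_F\le0.3\,\theta$. The matrix $QU(\hat R)V^T$ is the polar factor of $A+\Delta A$. Step (3) commits an error of at most $pu\|\hat X_s\|_F$, and the bound follows. □

The last term in the bound is the departure from orthogonality at termination, which is what a convergence test monitors. The rounding errors accumulate only linearly with $s$, and neither $\kappa(A)$ nor the parameters appear in $\theta$.

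With column pivoting in exact arithmetic, dividing each row of $R$ by its diagonal entry gives a unit triangular matrix with entries of modulus at most $1$. Its condition number is at most $n2^{n-1}$. The corresponding upper bound for $\kappa_0$ can be computed from $\hat R$ before iterating.

With a Haar matrix $V$ and $\kappa(A)\le n^{-c}/u$, Lemma 3.2(i) and Theorem 3.5(i) give

$$\kappa_0\le\chi(\hat R)\le3n\chi(AV)\le(n/\delta)^C$$

with probability at least $1-\delta$. If the inversions use unpivoted Householder QR, then $\theta\le s(n/\delta)^Cu$ on this event. This holds for every choice of parameters, including (1.2).

### 6.3. Matrix square root.

Algorithm Root of [10] obtains $A^{1/2}$ from the polar decomposition of a Cholesky factor of the positive definite matrix $A$. Let $\hat R^T\hat R=A+\Delta A$ be the computed factorisation, after diagonal pivoting, and iterate from $\hat R^T$.

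Under the hypotheses of Theorem 6.1, its proof shows that $U(\hat X_s)$ is within $\theta$ of $U(\hat R)^T$. The symmetric part of $\hat X_s\hat R$ is consequently within

$$\left(\theta+\|\hat X_s-U(\hat X_s)\|_F\right)\|\hat R\|$$

of $(A+\Delta A)^{1/2}$. Mixed stability of the inversions is again not required.

## 7. Conclusions.

With the usual inversion routines, the stability question left open in [10] has a negative answer in the worst case. The backward error can be proportional to the condition number for $n=4$, and complete pivoting can lose a factor exponential in $n$.

The good behaviour seen on test matrices with random singular vectors also has an explanation. For any singular values with $\kappa(A)\le\ell^{-c}/u$, partial pivoting supplies mixed stable inverses throughout the Frobenius scaled iteration, except on a small set of singular vectors. A given matrix in this range can be moved out of that set by two random orthogonal transformations. Alternatively, it can be treated by the preliminary factorisation of § 6.2.

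Two limitations remain. The exponent in Theorem 4.4 inherits an unspecified constant from [13], and our estimates are far too generous to predict the errors at a particular precision. Also, for the original parameters (1.2) without preprocessing we have proved only Theorem 4.5. A polynomial bound in that case would have to account for the dependence of the parameters on the singular vectors.
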